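# Accuracy in Place of Completeness: Minimax Black-Box Adaptation under Continuous Target Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under target shift with a continuous label, the importance weight solves an ill-posed integral equation. Existing guarantees assume completeness or a source condition for this equation. We ask instead what follows from the validation residuals of a pre-trained predictor, with no assumption on the features. We take a label in $[0,1]$ whose source density is bounded above and below, and an $s$-Hölder weight bounded away from zero. Given any law that stochastically bounds the absolute residual, the minimax squared error for the weight is of order
$$N^{-2s/(2s+1)}+\mathbb E\min(R,\tau)^{2s}.$$
Here $R$ has the given law, $\tau$ is its Ky Fan distance from zero, and $N$ is the smaller sample size. An estimator that solves a linear system on a data-driven partition attains this rate. For $s\ge1$ it also calibrates prediction sets and estimates the target mean, at optimal worst-case rates when the source sample is at least as large as the target sample. For $s\ge1/2$ and a known source, we find the minimax excess risk of target regression under a bound on the predictor's mean squared error. An optimal transport formula gives the exact accuracy threshold for identifying any family of weights.

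## 1 Introduction

Let $X$ be a feature in an arbitrary measurable space and let $Y\in[0,1]$ be a response. We observe labeled data from a source distribution $P$ and unlabeled data from a target distribution $Q$. Under target shift, the two share the conditional law of $X$ given $Y$ and differ by an importance weight $\omega(y)$. A typical example is an age predictor that is trained on photographs from one population and deployed on an older one.

For categorical labels, a trained classifier is enough to recover the weights. One inverts its confusion matrix, and validation data show whether the inversion is stable (Lipton et al., 2018). For continuous labels, Kim et al. (2024) replace the matrix by a conditional expectation operator and prove consistency of a Tikhonov estimator, ReTaSA. Their theorem needs the operator to be injective, a property called completeness. It also needs a source condition and smooth feature densities, and its rate deteriorates with the feature dimension.

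For high-dimensional data, Kim et al. therefore replace $X$ by the output of a pre-trained regressor. This step can destroy completeness. A regression tree, for instance, has finitely many outputs and is never complete. More generally, data cannot confirm completeness in nonparametric models of this kind (Canay et al., 2013). What a practitioner can examine is the distribution of the predictor's residuals. We determine how much adaptation that distribution guarantees.

**Related Work.** Continuous target shift was first treated by distribution matching (Zhang et al., 2013; Nguyen et al., 2016). After ReTaSA, Liu & Guo (2026) obtained optimal finite-sample rates in a reproducing kernel space, under a source condition relative to the unknown operator. Lee et al. (2025) developed efficient inference under conditions that include completeness. Gogolashvili (2026) obtained optimal regression rates with known weights, and Maity et al. (2022) gave minimax rates for binary labels. Weighted calibration of prediction sets is due to Tibshirani et al. (2019) and, for label shift, Podkopaev & Ramdas (2021). Kim et al. raised the continuous case as an open question, and Choi (2026) studies it through sensitivity analysis.

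The closest ideas come from instrumental regression and measurement error. Santos (2012) allows partial identification over smoothness classes. Freyberger (2017) shows that data can support a small identified set even though they cannot establish completeness. Chesher (1991) and Delaigle (2008) study small measurement errors under structured noise models. To our knowledge, none of these works gives minimax rates in terms of the residual law when the error mechanism is unknown and arbitrary.

**Our Contributions.** Items 2–4 assume a source label density bounded above and below, and an $s$-Hölder weight bounded away from zero.

1. We find the smallest prediction risk at which two given weights can be indistinguishable. It is the value of an optimal transport problem (Theorem 1).
2. For every bound on the residual law and all sample sizes, we find the minimax error of weight estimation up to constants (Theorems 2 and 3). The constants depend on neither the residual law nor the feature space. Assuming completeness does not improve the rate.
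3. For $s\ge1$, we bound the coverage error of prediction sets and the error in the target mean. Both bounds are optimal when the source sample is at least as large as the target sample. For coverage, optimality refers to the worst case over scores.
4. For $s\ge1/2$ and a predictor with mean squared error at most $\sigma^2$, we bound the cost of the unknown weight in target regression by a multiple of $\sigma^2N^{-2s/(2s+1)}+\sigma^{2+4s/3}$. This is the minimax excess risk when the source is known (Theorem 4).

## 2 The Target Shift Equation without Completeness

Target shift means that $Q(dx,dy)=\omega(y)P(dx,dy)$. We have $n\ge3$ independent pairs from $P$ and, independently, $m$ features from $Q$. Put $N=\min(n,m)$. We write $P\psi$ for the expectation of $\psi$ under $P$, and $\|\cdot\|_q$ for the norm of $L^q(P)$.

**Operator Notation.** Let $Th=\mathbb E_P\{h(Y)\mid X\}$, so that $T\omega=dQ_X/dP_X$. Two weights produce the same data exactly when $T(\omega-\omega')=0$. We call $P$ *complete* if $T$ is injective.

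Fix a predictor $f$ with values in $[0,1]$, trained on separate data, and put
$$Z=f(X),\qquad R=|Y-Z|.$$
For every bounded function $v$,
$$P[v(Z)\omega(Y)]=Q[v(Z)].\tag{1}$$

**Identifiability.** A feature that hides a change of weights must discard some information about $Y$. The first theorem says how much. It allows any label law $P_Y$ on $[0,1]$.

**Theorem 1.** *Let $h\in L^1(P_Y)$ be nonzero with mean zero, and define*
$$\mathcal C(h)=\inf_\gamma\int\frac{(y-y')^2}{h(y)-h(y')}\,\gamma(dy,dy'),$$
*where $\gamma$ ranges over couplings of the measures $h_+P_Y$ and $h_-P_Y$. Over all features $X$ for which $Th=0$, the infimum of the Bayes risk $\mathbb E\operatorname{Var}(Y\mid X)$ equals $\mathcal C(h)$.*

Thus a family of weights is identifiable whenever some predictor has mean squared error below $\inf_{\omega\ne\omega'}\mathcal C(\omega-\omega')$, and no larger threshold suffices. For affine weights the threshold is $\operatorname{Var}(Y)$, so any predictor that beats the best constant is enough. For a Hölder ball and a continuous label the threshold is zero. The question then becomes how large the unidentified part can be.

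**The Residual Profile.** Let $H$ be the survival function of a random variable in $[0,1]$. It will serve as a bound on $P(R>t)$. Define
$$r(u)=\inf\{t\ge0:H(t)\le u\},\qquad \tau=\inf\{t\ge0:H(t)\le t\},\qquad \bar r=\min(r,\tau).\tag{2}$$
Here $r$ is the decreasing quantile function and $\tau$ is the Ky Fan distance from zero. The function $r$ is right-continuous and vanishes on $[1,\infty)$. It is at least $\tau$ on $[0,\tau)$ and at most $\tau$ afterwards. Integrals of $r$ and $\bar r$ are over $[0,1]$ unless limits are shown. If $H$ is the actual residual law, then
$$\int r^j\bar r^{\,a}=P[R^j\min(R,\tau)^a].$$

## 3 Estimation of the Importance Weight Function

We solve (1) over piecewise polynomials, using short cells only where the predictor can resolve them. Split the source sample into three parts whose sizes differ by at most one, with empirical measures $\hat P_1,\hat P_2,\hat P_3$. Let $\hat Q$ be the empirical measure of the target features. Fix a degree $k$, a dyadic minimum length $\ell$, and a tolerance $\theta>0$. The constant $B$ below is the bound in Assumptions 1 and 2.

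**Step 1: the partition.** Call a dyadic interval $I$ *accepted* if
$$\hat P_1\big(R>\theta|I|\ \text{ and }\ \{Y,Z\}\cap I\ne\emptyset\big)\le\theta|I|.\tag{3}$$
Starting from $[0,1]$, split a cell whenever it is longer than $\ell$ and both halves are accepted. The final cells are called leaves.

**Step 2: the linear system.** On a leaf $I$, let $\phi_I$ be the vector of Legendre polynomials of degree at most $k$. Normalize it so that $|I|^{-1}\int_I\phi_I\phi_I^\top$ is the identity, and set it to zero outside $I$. Stack these vectors into $\phi$ and solve
$$\hat P_2[\phi(Z)\phi(Y)^\top]\,\hat a=\hat Q[\phi(Z)].\tag{4}$$
Let $\hat\omega$ be $\hat a^\top\phi$ clipped to $[1/(2B),2B]$. If $[0,1]$ was not split or the matrix is singular, set $\hat\omega=1$.

For $k=0$, (4) is the estimator of Lipton et al. (2018) on binned labels. In general it is a sieve instrumental variable estimator, as in Blundell et al. (2007). The new element is the rule (3), a stopping time of Calderón–Zygmund type that makes the matrix block diagonally dominant.

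**Prediction sets and the target mean.** Given a fixed score $S(x,y)$ and a level $\alpha\in(0,1)$, report the set $\{y:S(x,y)\le\hat q\}$, where
$$\hat q=\inf\{t:\hat P_3[\hat\omega(Y)\mathbf 1\{S\le t\}]\ge1-\alpha\}.$$
For the target mean we use a weighted prediction-powered estimator (Angelopoulos et al., 2023; Lee et al., 2025):
$$\hat\mu=\hat Q[Z]+\hat P_3[\hat\omega(Y)(Y-Z)].$$

## 4 Theoretical Analysis

Fix $B\ge2$ and $0<s\le k+1$. With $j=\lceil s\rceil-1$, the $C^s$ norm is the sum of the supremum norms of the derivatives of orders $0,\dots,j$ and the $(s-j)$-Hölder constant of the $j$th derivative.

**Assumption 1.** The source label has a density on $[0,1]$ with values in $[1/B,B]$.

**Assumption 2.** The weight satisfies $\omega\ge1/B$ and $\|\omega\|_{C^s}\le B$.

Let $\mathcal M(H)$ be the class of pairs $(P,Q)$ that satisfy both assumptions and have $P(R>t)\le H(t)$ for all $t\ge0$.

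**Remark 1.** Both assumptions concern only the label marginals. Every pair that satisfies them belongs to $\mathcal M(H)$ for its own residual law, and the estimator does not use $H$. The predictor may be biased or discrete, and its errors may depend on $Y$ in any way.

From now on, $\theta$ is a sufficiently small constant that depends only on $k$ and $B$. Other constants depend only on $s,k,B$ and $\alpha$, unless stated otherwise. All proofs are in the supplementary materials.

**Theorem 2.** *The following hold for every feature space, predictor $f$, survival function $H$, and $(P,Q)\in\mathcal M(H)$.*

*(a) If $\ell\asymp N^{-1/(2s+1)}$, then*
$$\mathbb E\|\hat\omega-\omega\|_2^2\le C\Big(N^{-2s/(2s+1)}+\int\bar r^{\,2s}\Big).$$
*For any $s_0>0$, a data-driven $\ell$ attains this bound for all $s\in[s_0,k+1]$, with $C$ depending also on $s_0$.*

*(b) If $s\ge1$, $\ell\asymp N^{-1/2}$, and $S$ has a continuous distribution function under $Q$, then*
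$$\mathbb E\big|Q(S\le\hat q)-(1-\alpha)\big|\le C\Big(N^{-1/2}+\int\bar r^{\,s}\Big).$$

*(c) If $s\ge1$ and $\ell\asymp N^{-1/2}$, then, with $\sigma^2=\int r^2$,*
$$\mathbb E\big|\hat\mu-Q[Y]\big|\le C\Big(m^{-1/2}+\sigma n^{-1/2}+\int r\,\bar r^{\,s}\Big).$$

In (b), $Q(S\le\hat q)$ is the coverage of a new target point given the data. We call the three integrals the *floors*. The next theorem shows that they are unavoidable for every residual law.

**Theorem 3.** *Let the feature space be $[0,1]^2$ and let $f(x)=x_1$. Fix any $H,n,m$, and take suprema over the pairs in $\mathcal M(H)$ for which $P$ is complete. Procedures may use the full features and may know $H$.*

*(a) Every weight estimator satisfies*
$$\sup\mathbb E\|\hat\omega-\omega\|_2^2\ge c\Big(N^{-2s/(2s+1)}+\int\bar r^{\,2s}\Big).$$

*(b) There is a score, continuously distributed under every target in the class, for which every threshold rule satisfies*
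$$\sup\mathbb E\big|Q(S\le\hat q)-(1-\alpha)\big|\ge c\Big(m^{-1/2}+\int\bar r^{\,s}\Big).$$

*(c) Every estimator of the mean satisfies*
$$\sup\mathbb E\big|\hat\mu-Q[Y]\big|\ge c\Big(m^{-1/2}+\int r\,\bar r^{\,s}\Big).$$

Part (a) matches Theorem 2 for all $n$ and $m$. Parts (b) and (c) match it when $s\ge1$ and $n\ge m$.

**Remark 2.** The sampling term in (a) is the rate available when the target labels are observed. The ill-posedness enters only through the floor. The truncation at $\tau$ has a simple cause. To hide a smooth bump of width $t$, the predictor must err by order $t$ on a fraction of order $t$ of the data. Errors much larger than $\tau$ are too rare to do this.

A predictor is often summarized by its mean squared error alone. For $0<\sigma\le1$, let $\mathcal M_\sigma$ be the class of pairs that satisfy Assumptions 1 and 2 and have $P[R^2]\le\sigma^2$.

**Corollary 1.** *Over $\mathcal M_\sigma$, in the worst case over feature spaces, predictors and scores, the minimax errors have the following orders.*

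| Task | Conditions | Minimax error |
|---|---|---|
| Weight, squared $L^2$ loss | $s>0$ | $N^{-2s/(2s+1)}+\sigma^{\min\{2s,\,(4s+2)/3\}}$ |
| Coverage | $s\ge1$, $n\ge m$ | $m^{-1/2}+\sigma^{\min\{s,\,(2s+2)/3\}}$ |
| Target mean | $s\ge1$, $n\ge m$ | $m^{-1/2}+\sigma^{(2s+4)/3}$ |

The exponent for the weight changes form at $s=1$, and the exponent for coverage at $s=2$. Below these values, the least favorable predictor spreads its errors evenly. Above them, it concentrates its errors on one interval of length $\sigma^{2/3}$.

We turn to regression. Write $L_w(g)=P[w(Y)\{Y-g(X)\}^2]$, so that $L_\omega$ is the target risk.

**Theorem 4.** *Let $s\ge1/2$ and $\ell\asymp N^{-1/(2s+1)}$.*

*(a) Let $(P,Q)\in\mathcal M_\sigma$. Let $\mathcal F$ be a convex class of $[0,1]$-valued functions that contains $f$, and suppose that $g^*$ minimizes $L_\omega$ over $\mathcal F$. For any data-dependent $\hat g\in\mathcal F$, put $\Delta=L_{\hat\omega}(\hat g)-\inf_{\mathcal F}L_{\hat\omega}$. Then*
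$$\mathbb E L_\omega(\hat g)-L_\omega(g^*)\le C\big(\mathbb E\Delta+\sigma^2N^{-2s/(2s+1)}+\sigma^{2+4s/3}\big).$$

*(b) Take the feature space and predictor of Theorem 3, and suppose the learner knows $P$. The minimax excess risk over $\mathcal M_\sigma$, relative to the target Bayes predictor, is of order*
$$\sigma^2m^{-2s/(2s+1)}+\sigma^{2+4s/3}.$$
*The worst-case excess risk of the source Bayes predictor is of order $\sigma^2$.*

**Remark 3.** The term $\Delta$ is the ordinary error of supervised learning with given bounded weights, for example by weighted least squares on $\hat P_3$. By part (b), ignoring the shift can cost a constant fraction of the total risk, however accurate the predictor is. With enough data, adaptation reduces the excess risk from order $\sigma^2$ to order $\sigma^{2+4s/3}$.

## 5 Examples

**Quantized predictions.** Suppose $Z$ takes finitely many values and $R\le\delta$. Completeness fails for $Z$, but the three floors in Theorem 2 are at most $\delta^{2s}$, $\delta^s$ and $\delta^{s+1}$.

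**Gross errors.** Suppose the predictor is exact except on an arbitrary fraction $\epsilon$ of the source data. Then we may take $r=\mathbf 1_{[0,\epsilon)}$ and $\tau=\epsilon$. The floors are $\epsilon^{2s+1}$, $\epsilon^{s+1}$ and $\epsilon^{s+1}$.

**Many features.** Let $X_j=Y+\varepsilon_j$ for $j\le p$. Suppose that, given $Y$, the errors are independent, centered and uniformly sub-Gaussian, with unknown laws. The clipped average of the features has $P[R^{2s}]=O(p^{-s})$. The weight is therefore estimated at the fully labeled rate once $p\ge N^{2/(2s+1)}$. Here a larger feature dimension improves the guarantee.

**Inference on the mean.** Let $s\ge1$, $n\ge m$ and $\sigma=o(m^{-3/(4s+8)})$. Inequality (11) below, with $\psi=Y-Z$, shows that $\hat\mu$ differs by $o_p(m^{-1/2})$ from the average of the unobserved target labels. The Wald interval around $\hat\mu$, using the sample variance of the target predictions, is then asymptotically valid. It has the same asymptotic length as the interval computed from those labels. By Corollary 1, root-$m$ estimation over $\mathcal M_\sigma$ is impossible if $\sigma m^{3/(4s+8)}\to\infty$.

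## 6 Discussions

Under Assumptions 1 and 2, the residual law of a predictor determines the worst-case difficulty of estimating a continuous target shift. This justifies the black-box reduction in terms of a quantity that labeled source data reveal.

For a fixed imperfect predictor, the floors do not vanish as the samples grow. Theorem 3 shows that completeness alone cannot remove them uniformly. Quantitative information about the operator can, as in Kim et al. (2024) and Liu & Guo (2026), so those results remain useful when their assumptions hold.

We have not optimized the constants, and the estimator uses the bound $B$. For coverage and the mean, we have not determined the optimal rates when $s<1$ or $n\ll m$. Label densities that approach zero are also outside our rate results.

# Supplementary Materials

## A Proof of Theorem 1

Suppose $Th=0$, and let $P_x$ be the law of $Y$ given $X=x$. The measures $h_+P_x$ and $h_-P_x$ have equal mass. Let $\gamma_x$ be their product divided by that mass, or zero if the mass vanishes. For every $z$, the Cauchy–Schwarz inequality gives
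$$\int(y-z)^2P_x(dy)\ge\int\Big\{\frac{(y-z)^2}{h(y)}+\frac{(y'-z)^2}{|h(y')|}\Big\}d\gamma_x\ge\int\frac{(y-y')^2}{h(y)-h(y')}\,d\gamma_x.$$
The average of $\gamma_X$ couples $h_+P_Y$ and $h_-P_Y$. Hence the Bayes risk is at least $\mathcal C(h)$.

Conversely, fix a coupling $\gamma$. Define a joint law of $X=(y,y')$ and $Y$ by
$$\gamma(dy,dy')\Big\{\frac{\delta_y}{h(y)}+\frac{\delta_{y'}}{|h(y')|}\Big\},$$
together with the restriction of $P_Y$ to $\{h=0\}$, where we set $X=(Y,Y)$. The label has law $P_Y$, and $Th=0$. Two masses $a,b$ at $y,y'$ contribute $ab(y-y')^2/(a+b)$ to the Bayes risk. With $a=1/h(y)$ and $b=1/|h(y')|$, this is the cost in the definition of $\mathcal C(h)$. ∎

## B Proofs of the Upper Bounds

We allow any dyadic $\ell$ with $N^{-1+c_0}\lesssim\ell\lesssim N^{-c_0}$, for a fixed $c_0>0$. This covers every choice in Section 4.

Write $g^\downarrow$ for the decreasing rearrangement of $|g|$ under $P$. In particular, $R^\downarrow\le r$. We use three standard facts (Bennett & Sharpley, 1988, Chapter 2).

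- **(R1)** $P|g\psi|\le\int g^\downarrow\psi^\downarrow$.
- **(R2)** $\int_0^tg^\downarrow=\inf\{\|g_1\|_1+t\|g_2\|_\infty:g=g_1+g_2\}$.
- **(R3)** If $g_1,g_2\ge0$ and $\int_0^tg_1\le\int_0^tg_2$ for all $t$, then $\int g_1w\le\int g_2w$ for every nonincreasing $w\ge0$.

In Sections B.1–B.3 we assume $\tau\le\tau_0$ and $N\ge N_0$, where $\tau_0<\theta/4$ is a small constant and $N_0$ is a large one. Section B.4 covers the other cases.

### B.1 The partition

Let $b(I)$ be the probability under $P$ of the event in (3). There are at most $2/\ell$ dyadic intervals of length at least $\ell$. By Chernoff's bounds, outside an event of probability $C\ell^{-1}e^{-cN\ell}\le CN^{-2}$, all of them satisfy
$$I\text{ accepted}\ \Rightarrow\ b(I)\le2\theta|I|,\qquad I\text{ not accepted}\ \Rightarrow\ b(I)\ge\theta|I|/2.\tag{5}$$
We condition on the first subsample and assume (5). Let $\lambda(y)$ be the length of the leaf containing $y$.

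**Lemma 1.** *The interval $[0,1]$ is split, so every leaf is accepted. With $K=8B/\theta$,*
$$\lambda^\downarrow(u)\le\ell+(4/\theta)\,\bar r(u/K).$$

*Proof.* A leaf $I$ longer than $\ell$ has a half that is not accepted. By (5),
$$\theta|I|/4\le P\big(R>\theta|I|/2,\ \{Y,Z\}\cap I\ne\emptyset\big).\tag{6}$$
Thus $H(\theta|I|/4)\ge\theta|I|/4$. Since $H(t)\le\tau<t$ for $t>\tau$, it follows that $|I|\le4\tau/\theta<1$. This proves the first claim.

Now sum (6) over the leaves longer than some $t\ge\ell$. Each pair $(Y,Z)$ meets at most two leaves, so their total length is at most $(8/\theta)H(\theta t/4)$. There are no such leaves unless $\theta t/4<\tau$. By Assumption 1,
$$P(\lambda(Y)>t)\le K\,H(\theta t/4)\,\mathbf 1\{\theta t/4<\tau\}=K\,\big|\{\bar r>\theta t/4\}\big|.$$
For $t=\ell+(4/\theta)\bar r(u/K)$, the right side is at most $u$. ∎

### B.2 Stability and bias

For a coefficient vector $a=(a_I)$, put $v_a=a^\top\phi$ and
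$$|a|_q^q=\sum_I|I|\,|a_I|^q,\qquad |a|_\infty=\max_I|a_I|,\qquad\langle a,d\rangle=\sum_I|I|\,a_I^\top d_I.$$
Then $\|v_a(Y)\|_q\le C|a|_q$. Let $W$ be the block diagonal matrix with blocks $|I|\,\mathrm{Id}$, and define
$$M=P[\phi(Z)\phi(Y)^\top],\qquad A=W^{-1}M.$$
Define $\hat A$ in the same way from $\hat P_2$.

**Lemma 2.** *Every leaf satisfies $P(Z\in I)\le C|I|$. The matrix $A^{-1}$ exists and has operator norm at most $4B$ for $|\cdot|_q$, $q=1,2,\infty$. The same is true of $\hat A^{-1}$ with probability at least $1-CN^{-2}$.*

*Proof.* Let $E_I$ be the event that exactly one of $Y,Z$ lies in $I$, or that both do and $R>\theta|I|$. On $E_I$, either the event in (3) occurs or $Y$ lies within $\theta|I|$ of an endpoint of $I$. Therefore
$$P(E_I)\le(2+4B)\theta|I|.$$
This also gives the bound on $P(Z\in I)$.

The matrix $G=P[\phi(Y)\phi(Y)^\top]$ is block diagonal, with $G_{II}\succeq(|I|/B)\,\mathrm{Id}$. Put $D=M-G$. The vectors $\phi_I$ are bounded by a constant $C_k$ and are $C_k/|I|$-Lipschitz on $I$. Hence
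$$\sum_{J\ne I}\big(\|D_{IJ}\|+\|D_{JI}\|\big)\le C_k^2P(E_I),\qquad \|D_{II}\|\le C_k^2\{\theta P(Y\in I)+2P(E_I)\}.$$
So both the row sum and the column sum of $D$ at $I$ are at most $C_1\theta|I|$, where $C_1$ depends only on $k$ and $B$.

The row sums bound the norm of $W^{-1}D$ by $C_1\theta$ for $q=\infty$. The column sums do so for $q=1$, and the Schur test does so for $q=2$. The inverse of $W^{-1}G$ has norm at most $B$. For small $\theta$, a Neumann series proves the claim for $A$.

By Bernstein's inequality, with probability at least $1-C\ell^{-1}e^{-cN\ell}$, every leaf satisfies
$$\hat P_2(E_I)\le2(2+4B)\theta|I|,\qquad\hat P_2(Y\in I)\le2B|I|,\qquad\hat P_2[\phi_I(Y)\phi_I(Y)^\top]\succeq\frac{|I|}{2B}\mathrm{Id}.$$
On this event the same argument applies to $\hat A$. ∎

For a function $g$ of the label, define
$$\Pi g=\phi^\top M^{-1}P[\phi(Z)g(Y)].$$
This operator fixes every $v_a$. By (1), the population version of (4) has solution $a=M^{-1}Q[\phi(Z)]$, with $v_a=\Pi\omega$. From now on $a$ denotes this solution. Put $\bar\omega=\Pi\omega$ and $e=\omega-\bar\omega$.

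Prediction errors can carry bias from one leaf to a distant one. We therefore bound the rearrangement of $e$.

**Lemma 3.** *For every nonincreasing $w\ge0$,*
$$\int e^\downarrow w\le C\int(\ell^s+\bar r^{\,s})\,w.\tag{7}$$
*In particular, $\|e\|_2^2\le C(\ell^{2s}+\int\bar r^{\,2s})$ and $\|e\|_\infty\le C(\ell^s+\tau^s)$.*

*Proof.* For $q=1$ and $q=\infty$ we have
$$\big|W^{-1}P[\phi(Z)g(Y)]\big|_q\le C\|g\|_q.$$
For $q=1$ this holds because the leaves are disjoint. For $q=\infty$ it holds because $P(Z\in I)\le C|I|$. By Lemma 2, $\Pi$ is bounded on both $L^1(P_Y)$ and $L^\infty(P_Y)$.

Taylor expansion on each leaf gives a piecewise polynomial $v$ with $|\omega-v|\le B\lambda^s$. Since $e=(\mathrm{Id}-\Pi)(\omega-v)$, (R2) yields $\int_0^te^\downarrow\le C\int_0^t(\lambda^\downarrow)^s$ for all $t$. Now apply (R3) and Lemma 1. Because $w$ is nonincreasing,
$$\int_0^1\bar r(u/K)^sw(u)\,du=K\int_0^{1/K}\bar r(u)^sw(Ku)\,du\le K\int\bar r^{\,s}w.$$
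This proves (7). For the $L^2$ bound, take $w=e^\downarrow$ and use Cauchy–Schwarz. For the supremum bound, take $w=\mathbf 1_{[0,t]}/t$ and let $t\downarrow0$. ∎

### B.3 Sampling error

**Lemma 4.** *There is an event $\mathcal G$ of probability at least $1-CN^{-2}$ on which the clipping is inactive and $|\hat a-a|_2\le C(N\ell)^{-1/2}$. For every fixed coefficient vector $d$,*
$$\mathbb E\big[\langle d,\hat a-a\rangle^2\mathbf 1_{\mathcal G}\big]\le C|d|_2^2\Big(\frac1N+\frac1{(N\ell)^2}\Big).\tag{8}$$

*Proof.* We have $\hat A(\hat a-a)=\xi$, where
$$\xi=W^{-1}\big\{(\hat Q-Q)[\phi(Z)]-(\hat P_2-P)[\phi(Z)\bar\omega(Y)]\big\}.$$
The functions $\omega$ and $\bar\omega$ are bounded, and $P(Z\in I)\le C|I|$. Therefore
$$\mathbb E\langle g,\xi\rangle^2\le C|g|_2^2/N\quad\text{for each fixed }g,\qquad\mathbb E|\xi|_2^2\le C/(N\ell).$$

We use Talagrand's inequality (Bousquet, 2002). Consider a countable class of functions bounded by $b$, with variances at most $v$. The supremum $U$ of their absolute centered averages over $j$ independent points satisfies
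$$U\le2\mathbb EU+C\sqrt{vt/j}+Cbt/j$$
with probability at least $1-e^{-t}$. Apply this to each of the two terms of $\langle g,\xi\rangle$, over a dense subset of $\{|g|_2\le1\}$. Here $b\le C\ell^{-1/2}$ and $v\le C$. With $t=2\log N$ we obtain $|\xi|_2\le C(N\ell)^{-1/2}$.

Bernstein's inequality and a union bound over the coordinates also give $|\xi|_\infty\le C\sqrt{\log N/(N\ell)}$ with probability at least $1-CN^{-2}$. Let $\mathcal G$ be the event on which both bounds and the empirical part of Lemma 2 hold. On $\mathcal G$, the stated bound on $|\hat a-a|_2$ follows, and
$$\|v_{\hat a}-\omega\|_\infty\le C\big(\ell^s+\tau^s+\sqrt{\log N/(N\ell)}\big)\le\frac1{2B}$$
by the choice of $\tau_0$ and $N_0$. So the clipping is inactive.

For (8), let $g=(A^*)^{-1}d$, with the adjoint taken for $\langle\cdot,\cdot\rangle$. Then $|g|_2\le C|d|_2$ and
$$\langle d,\hat a-a\rangle=\langle g,\xi\rangle-\langle(\hat A-A)^*g,\hat a-a\rangle.$$
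The block of $(\hat A-A)^*g$ at a leaf $J$ is $|J|^{-1}(\hat P_2-P)[\phi_J(Y)v_g(Z)]$. Thus
$$\mathbb E|(\hat A-A)^*g|_2^2\le\frac{C}{N\ell}P[v_g(Z)^2]\le\frac{C|g|_2^2}{N\ell}.$$
Cauchy–Schwarz and the bound on $|\hat a-a|_2$ give (8). ∎

### B.4 Proof of Theorem 2

We first record three consequences of Lemmas 3 and 4. Expectations are now unconditional. The exceptional events have probability $O(N^{-2})$, and they do not affect the bounds because $\hat\omega$ is bounded.

First,
$$\mathbb E\|\hat\omega-\omega\|_2^2\le C\Big(\ell^{2s}+\frac1{N\ell}+\int\bar r^{\,2s}\Big).\tag{9}$$

Second, evaluation at a point $y$ of a leaf $I$ corresponds to the vector with the single block $d_I=\phi_I(y)/|I|$, for which $|d|_2^2\le C/\ell$. If $\ell\gtrsim N^{-1/2}$, then (8) gives, for almost every $y$,
$$\mathbb E\{\hat\omega(y)-\omega(y)\}^2\le C\Big(\ell^{2s}+\frac1{N\ell}+\tau^{2s}\Big).\tag{10}$$

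Third, let $s\ge1$ and $\ell\asymp N^{-1/2}$. For every fixed bounded $\psi(X,Y)$,
$$\Big[\mathbb E\big(\hat P_3[\hat\omega\psi]-Q\psi\big)^2\Big]^{1/2}\le C\Big(\frac{\|\psi\|_2}{\sqrt N}+\int\bar r^{\,s}\psi^\downarrow\Big).\tag{11}$$
To prove this, write the error as
$$(\hat P_3-P)[\hat\omega\psi]+P[(\hat\omega-\bar\omega)\psi]-P[e\psi].$$
The first term has second moment at most $C\|\psi\|_2^2/n$, by independence of the subsamples. For the second, apply (8) with $d_I=|I|^{-1}P[\phi_I(Y)\psi]$, which satisfies $|d|_2\le C\|\psi\|_2$. For the third, use (R1), (7) and $\ell^s\le CN^{-1/2}$.

If $N<N_0$ or $\tau>\tau_0$, then (9)–(11) follow from the boundedness of $\hat\omega$ alone. Indeed, $\int\bar r^{\,2s}\ge\tau^{2s+1}$ and $\int\bar r^{\,s}\psi^\downarrow\ge\tau^{s+1}\|\psi\|_1$.

**Part (a).** The first claim follows from (9). For the second we use the method of Lepski (1991), and may again assume $\tau\le\tau_0$ and $N\ge N_0$.

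Let $\ell_s$ be the largest dyadic length not exceeding $N^{-1/(2s+1)}$, and take the dyadic grid from $\ell_{s_0}$ to $\ell_{k+1}$. Choose the largest grid point $\hat\ell$ such that
$$\|\hat\omega_{\hat\ell}-\hat\omega_{\ell}\|_{L^2[0,1]}\le K'(N\ell)^{-1/2}\quad\text{for all grid points }\ell\le\hat\ell.$$
Here $K'$ is a large constant that depends only on $s_0,k,B$. Put $\delta^2=\int\bar r^{\,2s}$. By Lemmas 3 and 4, with probability at least $1-C/N$, every grid point satisfies
$$\|\hat\omega_\ell-\omega\|_2\le C\{\ell^s+\delta+(N\ell)^{-1/2}\}.$$

Let $\ell_*$ be the largest grid point with $\ell^s+\delta\le2(N\ell)^{-1/2}$, or the smallest grid point if there is none. On the event above, $\hat\ell\ge\ell_*$. So the selected estimator has error at most $C\{\ell_*^s+\delta+(N\ell_*)^{-1/2}\}$.

By definition, $\ell_*\le C\ell_s$. If $\ell_*\ge\ell_s$, the last term is at most $CN^{-s/(2s+1)}$. Otherwise $2\ell_*\le\ell_s$ violates the defining inequality, which forces $\delta>(2N\ell_*)^{-1/2}$. Both cases give the claim.

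**Part (b).** Let $F(t)=Q(S\le t)$ and $\hat F(t)=\hat P_3[\hat\omega\mathbf 1\{S\le t\}]$. By (11), $\mathbb E\{\hat F(t)-F(t)\}^2\le\delta^2$ for every $t$, where now $\delta=C(N^{-1/2}+\int\bar r^{\,s})$.

For $0<\epsilon<1-\alpha$, choose $t$ with $F(t)=1-\alpha-\epsilon$. Since $\hat F$ is nondecreasing, $F(\hat q)<F(t)$ implies $\hat F(t)\ge1-\alpha$. For $0<\epsilon<\alpha$, choose $t'$ with $F(t')=1-\alpha+\epsilon$. Then $F(\hat q)>F(t')$ implies $\hat F(t')<1-\alpha$. Chebyshev's inequality gives
$$\Pr\big(|F(\hat q)-(1-\alpha)|>\epsilon\big)\le\min(1,2\delta^2/\epsilon^2).$$
Integrating over $\epsilon$ proves the claim.

**Part (c).** Apply (11) with $\psi=Y-Z$, for which $\psi^\downarrow\le r$. Then add $\mathbb E|(\hat Q-Q)[Z]|\le m^{-1/2}$. ∎

### B.5 Proof of Theorem 4(a)

Put $\mathcal E=L_\omega(\hat g)-L_\omega(g^*)$ and $u=\hat g-g^*$. Convexity of $\mathcal F$ gives $Q[u^2]\le\mathcal E$. Since $L_{\hat\omega}(\hat g)-L_{\hat\omega}(g^*)\le\Delta$,
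$$\mathcal E\le\Delta+P\big[(\omega-\hat\omega)\{u^2-2(Y-g^*)u\}\big].$$
Clipping ensures $\hat\omega\ge\omega/(2B^2)$. With $V=P[(\hat\omega-\omega)^2(Y-g^*)^2]$, we obtain
$$\mathcal E\le\Delta+\Big(1-\frac1{2B^2}\Big)\mathcal E+2\sqrt{BV\mathcal E}.$$
Hence $\mathcal E\le C(\Delta+V)$. Because $f\in\mathcal F$,
$$P[(Y-g^*)^2]\le BL_\omega(g^*)\le BL_\omega(f)\le B^2\sigma^2.$$
Apply (10) with $H$ equal to the actual residual law. This is allowed because $s\ge1/2$ gives $\ell\gtrsim N^{-1/2}$. By Fubini's theorem,
$$\mathbb EV\le C\sigma^2\big(N^{-2s/(2s+1)}+\tau^{2s}\big).$$
Finally, $\tau^3\le\int_0^\tau r^2\le\sigma^2$. ∎

## C Proofs of the Lower Bounds

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int u\varphi(u)\,du\ne0$. Unless stated otherwise, the source label is uniform and $X=(Z,0)$. Each perturbation $h$ below has mean zero and carries a small constant factor $c$, so that $1+h$ satisfies Assumption 2.

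We use Le Cam's two-point bound in the following form. If the losses under two hypotheses sum to at least $\delta$ for every action, then the larger risk is at least $\delta(1-\mathrm{TV})/2$. Here TV is the total variation distance between the two laws of the data.

### C.1 Two invisible perturbations

Assume $\tau>0$, since otherwise all floors vanish. Both constructions have $R\le r(Y)$. As $Y$ is uniform, this gives $P(R>t)\le H(t)$.

**Collapsed cells.** Put $u_0=0$ and define recursively
$$l_i=\inf\{l\ge0:\bar r(u_i+l)\le l\},\qquad u_{i+1}=u_i+l_i.$$
Monotonicity and right-continuity give $\bar r\ge l_i$ on $[u_i,u_{i+1})$ and $\bar r(u_{i+1})\le l_i$. We have $l_0=\tau$, the lengths are nonincreasing, and the cells lie in $[0,1]$. Thus $l_i\to0$, and $\bar r$ vanishes beyond the cells. For every $a>0$,
$$\int\bar r^{\,a}\le l_0^{1+a}+\sum_{i\ge0}l_{i+1}l_i^a\le2\sum_{i\ge0}l_i^{1+a}.\tag{12}$$

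Let $Z=u_i$ when $Y\in[u_i,u_{i+1})$, and let $Z=Y$ outside the cells. Take
$$h(y)=c\sum_il_i^s\,\varphi\big((y-u_i)/l_i\big),$$
summed over finitely many nonempty cells. The bumps have disjoint supports, so their sum has $C^s$ norm at most $Cc$. Each bump has mean zero on its cell, so $Th=0$. If enough cells are included, (12) gives
$$\|h\|_2^2\gtrsim\int\bar r^{\,2s},\qquad\|h\|_1\gtrsim\int\bar r^{\,s},\qquad\Big|\int yh(y)\,dy\Big|\gtrsim\int\bar r^{\,s+1}.\tag{13}$$

**Displaced labels.** Let $U$ be independent of $Y$, with a density $\zeta\in C_c^\infty(1/2,1)$. Set $Z=r(Y)U$ when $Y<\tau/4$, and $Z=Y$ otherwise. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/8]$ and zero on $[1/4,\infty)$. Define
$$h_0(y)=c\tau^s\chi(y/\tau),\qquad h_1(z)=\int_0^{\tau/4}\frac{h_0(y)}{r(y)}\,\zeta\Big(\frac z{r(y)}\Big)dy,\qquad h=h_0-h_1.$$
On the range of integration, $\tau\le r(y)\le1$. So $h_1$ is supported in $[\tau/2,1]$, and
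$$\|h_1\|_{C^s}\le C\tau^{-1-s}\int h_0\le Cc.$$

The random map from $Y$ to $Z$ sends the measure $h_0\,dy$ to $h_1\,dz$. It leaves $h_1\,dy$ unchanged. Therefore $Th=0$. On the support of $h_0$ we have $y\le r(y)/4$, and $\mathbb EU\ge1/2$. Since $r$ is nonincreasing,
$$\Big|\int yh(y)\,dy\Big|=\int h_0(y)\{r(y)\mathbb EU-y\}\,dy\ge\frac14\int h_0r\gtrsim\tau^s\int_0^\tau r.\tag{14}$$

**Making the sources complete.** In either construction, replace $X$ by $(Y,1)$ with probability $1/(4m)$, independently of everything else. This makes $T$ injective and can only decrease $R$. The laws of the data under the weights $1$ and $1+h$ are now at total variation distance at most $1/4$.

### C.2 Proof of Theorem 3

**Part (a).** The floor follows from (13) and Le Cam's bound.

For the sampling term, take $Z=Y$. For an integer $J$ and signs $\epsilon_j$, put
$$g_\epsilon(y)=cJ^{-s}\sum_{j=0}^{J-1}\epsilon_j\varphi(2Jy-j),\qquad w_\epsilon(y)=1+g_\epsilon(y)-g_\epsilon(y-1/2).\tag{15}$$
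Two such densities that differ in one sign have squared $L^2$ distance and Kullback–Leibler divergence of order $c^2J^{-2s-1}$. Take $\omega=w_\epsilon$ and $J=\lceil m^{1/(2s+1)}\rceil$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a lower bound of order $m^{-2s/(2s+1)}$.

For the bound in $n$, let the source label have density $w_\epsilon$ and the target label be uniform. Then $\omega=1/w_\epsilon$, and the target sample carries no information about $\epsilon$. The same argument with $J=\lceil n^{1/(2s+1)}\rceil$ gives order $n^{-2s/(2s+1)}$.

**Part (b).** Given a perturbation $h$, use the score that ranks labels by $h$:
$$S(x,y)=|\{y':h(y')<h(y)\}|+|\{y'\le y:h(y')=h(y)\}|.$$
This score is uniform when $Y$ is uniform. It is therefore continuously distributed under every target in the class.

A threshold $t\in[0,1]$ has coverage $t$ under the weight $1$. Under $1+h$ it has coverage $t+\Gamma(t)$, where $\Gamma(t)$ is the integral over $[0,t]$ of the increasing rearrangement of $h$. The function $\Gamma$ is convex, vanishes at $0$ and $1$, and has minimum $-\|h\|_1/2$. Hence
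$$|\Gamma(t)|\ge\min(t,1-t)\,\|h\|_1/2.$$

Put $\alpha'=\min(\alpha,1-\alpha)/2$. Either $|t-(1-\alpha)|\ge\alpha'$ or $\min(t,1-t)\ge\alpha'$. In both cases the two coverage errors sum to at least $\alpha'\|h\|_1/2$. Thresholds outside $[0,1]$ act like the nearest endpoint.

Le Cam's bound with the collapsed cells now gives order $\int\bar r^{\,s}$. With $Z=Y$ and $h=cm^{-1/2}\varphi$, Pinsker's inequality bounds the total variation by $1/2$, and we get order $m^{-1/2}$. Choose the score that belongs to the larger of the two bounds.

**Part (c).** The pair with $Z=Y$ and $h=cm^{-1/2}\varphi$ again gives order $m^{-1/2}$. The floor follows from (13), (14) and
$$\int r\,\bar r^{\,s}\le\tau^s\int_0^\tau r+\int\bar r^{\,s+1}.\qquad∎$$

### C.3 Proof of Corollary 1

If $\int r^2\le\sigma^2$, then $\tau\le\sigma^{2/3}$. For $a\le2$, Jensen's inequality gives $\int\bar r^{\,a}\le\sigma^a$. For $a\ge2$,
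$$\int\bar r^{\,a}\le\tau^{a-2}\sigma^2\le\sigma^{2(a+1)/3}.$$
For $s\ge1$, similarly, $\int r\bar r^{\,s}\le\tau^{s-1}\sigma^2\le\sigma^{(2s+4)/3}$.

The first bound is attained by $r=\sigma\mathbf 1_{[0,1)}$. The other two are attained by $r=\sigma^{2/3}\mathbf 1_{[0,\sigma^{2/3})}$. Theorems 2 and 3 complete the proof. ∎

### C.4 Proof of Theorem 4(b)

For the upper bound, let $\mathcal F$ contain all measurable $[0,1]$-valued functions. A learner who knows $P$ can simulate $n=3m$ source observations and can minimize $L_{\hat\omega}$ exactly. Part (a) then applies with $N=m$ and $\Delta=0$.

For the floor, collapse the single cell $[0,l)$ with $l=\sigma^{2/3}$, so that $P[R^2]\le\sigma^2$. The weights $1$ and $1+cl^s\varphi(y/l)$ give the same law of the data. The cell has target probability $l$ under both. On it, their Bayes predictions differ by order $l^{s+1}$. Le Cam's bound gives excess risk at least of order $l^{2s+3}=\sigma^{2+4s/3}$.

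For the sampling term, let $X=(Y\bmod\tfrac12,\,1)$ with probability $\sigma^2/2$, independently of $Y$, and let $X=(Y,0)$ otherwise. Again $P[R^2]\le\sigma^2$. Take the weights $w_\epsilon$ of (15). Given that the second coordinate is one, the first is uniform on $[0,1/2)$ under each target. The target Bayes prediction at $(x,1)$ is
$$x+\{1-g_\epsilon(x)\}/4.$$
Every predictor therefore determines an estimate of $g_\epsilon$, and its excess risk is at least $c\sigma^2$ times the squared $L^2$ error of that estimate. The target features can be simulated from the target labels. So the Assouad bound of Section C.2 applies and gives order $\sigma^2m^{-2s/(2s+1)}$.

In this last model the source Bayes prediction at $(x,1)$ is $x+1/4$. With $J=1$, its target excess risk is at least $c\sigma^2$. On all of $\mathcal M_\sigma$, its target risk is at most $B\sigma^2$. ∎
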